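# A Filtered Tone Dither for 1-bit Compressive Radar: Uniform Recovery with Logarithmically Many Tones

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative dithering lets a 1-bit Frequency Modulated Continuous Wave (FMCW) radar operate without knowing the received power. Its bits, however, depend only on the Fourier phases of the scene, and these do not determine every sparse scene. We show that one fixed linear filter between the mixer and the comparator removes this obstruction. We consider static scenes with $N$ range bins, a known filter drawn once from a Gaussian distribution, and a phase-locked single-tone dither that steps through $O(\log N)$ frequencies. With high probability, the comparator output determines the direction of every scene, sparse or not, with a Lipschitz constant independent of $N$. From $m\gtrsim s\log(mN)$ noiseless bits taken at random instants, a convex program recovers the direction of every on-grid $s$-sparse scene with error $O(s\log(mN)/m)$. This is optimal up to the logarithm, and the number of tones depends on neither $s$ nor $m$. Bounded noise adds a term proportional to its relative level. Conversely, for any filter and any fixed sampling pattern, $o(\log N)$ tones leave two well-separated scenes that differ in a vanishing fraction of their bits.**

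## I. Introduction

A radar receiver that keeps only the signs of its samples is cheap and produces little data. It is reliable only if different scenes give different signs, whatever the strength of the echoes. This paper asks what must be added to an FMCW receiver for this to hold for every scene.

**Additive and Multiplicative Dithering.** With an additive random dither, any matrix with the restricted isometry property gives an error of order $m^{-1/2}$ from $m$ measurements, up to logarithms [2]. In a 1-bit system, this dither has to be matched to the signal amplitude. Feuillen, Vandendorpe and Jacques [1] avoid that requirement by multiplying the beat signal by a unit-modulus dither. They bound the gap between their back-projection estimate and the phase-only one when the dither phases are independent. They observe numerically that a single tone works equally well, and that an iterative decoder has an error of order $m^{-1}$. They also exhibit distinct sparse scenes with the same Fourier phases, which rules out a uniform guarantee for their receiver. Dealing with these ambiguities is left open in [1].

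**Gaussian and Structured Guarantees.** For matrices with independent Gaussian entries, signs determine all unit $s$-sparse vectors to within $s/m$, up to logarithms, and this order is optimal [3]. Efficient algorithms attain it [4], [5], and unquantized phases give exact recovery of the direction [6]. The published uniform guarantees that we know for structured matrices are weaker. Without thresholds, partial Gaussian circulant matrices reach error $\epsilon$ with about $s\epsilon^{-4}$ bits when the sparsity is small [7]. The results in [8], [9] use additive thresholds matched to the signal norm, and a number of bits growing at least as $\epsilon^{-2}$.

**Random Filters, Masks and Zero Crossings.** Random filtering was proposed for linear compressive sensing in [10]. The linear part of our model has the form of the coded diffraction patterns of phase retrieval [11]. There, $O(\log N)$ random masks recover a fixed signal from unquantized intensities [13], and this order is necessary for one particular mask distribution [12]. Our statements concern signs and hold for all signals at once, and our converse covers every choice of masks. A third connection is Logan's theorem, by which certain one-octave signals are determined by their zero crossings [14]. Reconstruction from crossings is generally not robust, and sparsity was proposed as a remedy in [15].

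**From Dithering the Samples to Dithering the Targets.** A mixer multiplies all the echoes in a sample by the same number, so it cannot separate two scenes with the same Fourier phases. But a tone also shifts every beat frequency. If a filter follows the mixer, each new tone gives each target a new complex gain. We show that logarithmically many such gains suffice, even for a scene chosen with full knowledge of the filter.

**Contributions.** Our positive results assume a static scene, a known Gaussian filter and $L=O(\log N)$ phase-locked tones. They hold with high probability and concern the direction of the scene, since its norm does not affect the bits.

First, we prove that a convex program recovers every on-grid $s$-sparse scene from randomly timed bits at the rate $s\log(mN)/m$. To our knowledge, this is the first uniform guarantee at the Gaussian rate for a threshold-free 1-bit FMCW receiver.

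Second, we prove that the sign patterns of any two unit scenes disagree for a fraction of time at least proportional to their distance. This holds at every scale and requires no sparsity. It gives guarantees for general scene models, for flipped bits and for a regular sampling clock.

Third, we prove that the order $\log N$ is necessary for this separation property, whatever the filter.

**Structure.** Sec. II fixes the notations. Sec. III and Sec. IV describe the signal and the receiver. Sec. V gives the converse and Sec. VI the guarantees. Sec. VII discusses their scope. The proofs are in the appendices.

## II. Notations

We write $[n]=\{0,\dots,n-1\}$ and $\mathsf e(t)=e^{2\pi\mathrm it}$, and we assume $N\ge2$. The unit sphere of $\mathbb C^N$ is $\mathbb S$, its canonical basis is $(\boldsymbol e_j)$, and $\|\cdot\|$ is the Euclidean norm. We write $\boldsymbol x\perp\boldsymbol v$ when $\Re\langle\boldsymbol x,\boldsymbol v\rangle=0$. We set $\operatorname{sign}(0)=1$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Constants with a subscript are fixed.

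## III. FMCW Radar Signal Model

We use the model of [1] with a static scene and consecutive ramps of unit duration. Up to a sign convention, the beat signal of a range profile $\boldsymbol x\in\mathbb C^N$ is the periodic function

$$r_{\boldsymbol x}(t)=\sum_{j\in[N]}x_j\,\mathsf e(jt).$$

A scene with $s$ targets on the range grid has an $s$-sparse profile.

The receiver of [1] records the signs of the real and imaginary parts of $\xi(t)r_{\boldsymbol x}(t)$, where $|\xi|=1$. The scenes $\boldsymbol e_1$ and $\boldsymbol e_1+\frac13(\boldsymbol e_0+\boldsymbol e_2)$ illustrate the ambiguity found there. Their beat signals differ by the positive factor $1+\frac23\cos2\pi t$, so their bits agree for every $\xi$.

## IV. Filtered Tone Dithering

### A. The Receiver

The dither is a single tone $\mathsf e(\Delta_lt)$, locked to the ramp clock. It steps through the frequencies

$$\Delta_l=(L+l)N,\qquad l\in[L].$$

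The dithered signal passes through a fixed filter with frequency response $H$. Writing $H_{lj}=H(\Delta_l+j)$, the steady-state output is

$$W_{\boldsymbol x}(l,t)=\sum_{j\in[N]}H_{lj}\,x_j\,\mathsf e\big((\Delta_l+j)t\big),\qquad w_{\boldsymbol x}=\Re W_{\boldsymbol x}.\tag{1}$$

One comparator, with its threshold at zero, outputs $\operatorname{sign}w_{\boldsymbol x}$. All the frequencies in (1) lie in the octave $[LN,2LN)$.

The filter is *Gaussian* if the real and imaginary parts of all the $H_{lj}$ are independent standard normal variables. A delay line with $LN$ independent complex Gaussian taps, spaced by $1/(LN)$, has this property after scaling, because the discrete Fourier transform is unitary. Its memory is shorter than one ramp. Holding each tone for two ramps therefore gives a full period of (1), and the acquisition lasts $2L$ ramps.

### B. Sampling

Let $\mu$ be the uniform probability measure on $\Omega=[L]\times[0,1)$, and let $m$ be a multiple of $L$. Under *random sampling*, each tone is sampled at $m/L$ uniform instants, all drawn independently of each other and of the filter. We denote the resulting points by $\omega_1,\dots,\omega_m\in\Omega$ and their empirical measure by $\mu_m$. Two scenes are compared through

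$$d(\boldsymbol x,\boldsymbol y)=\mu\{\operatorname{sign}w_{\boldsymbol x}\ne\operatorname{sign}w_{\boldsymbol y}\}.$$

Replacing $\mu$ by $\mu_m$ gives the normalized Hamming distance $d_m(\boldsymbol x,\boldsymbol y)$ between their bits.

## V. Limitations of Receivers with Few Tones

Tones without a filter leave the ambiguity of Sec. III intact. So does a filter with one tone, since dividing the two ambiguous scenes by the filter gains gives another ambiguous pair. The next theorem shows that no design with $o(\log N)$ tones separates all scenes robustly. The factor $\xi$ in its statement covers quadrature comparators and any further phase dither after the filter.

**Theorem 1** (Logarithmically many tones are necessary). *For every $\kappa\in(0,1)$ there are $s_\kappa\in\mathbb N$ and $c_\kappa>0$ with the following property. Let $1\le L\le c_\kappa\log N$, and define $W$ by (1) with arbitrary gains $H_{lj}\in\mathbb C$ and arbitrary real tones $\Delta_l$. Let $\nu$ be any probability measure on triples $(l,t,\xi)$ with $|\xi|=1$. Then there are $s_\kappa$-sparse $\boldsymbol x,\boldsymbol y\in\mathbb S$ with $\|\boldsymbol x-\boldsymbol y\|>1/2$ and*

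$$\nu\big\{\operatorname{sign}\Re(\xi W_{\boldsymbol x})\ne\operatorname{sign}\Re(\xi W_{\boldsymbol y})\big\}\le\kappa.$$

*Proof.* See App. A. □

With so few tones, no decoder can guarantee an error of $1/4$ when a fraction $\kappa$ of the bits may be flipped, however many bits are taken.

## VI. Reconstruction Guarantees

We observe

$$b_i=\operatorname{sign}\big(w_{\boldsymbol x}(\omega_i)+n_i\big),\qquad |n_i|\le\sigma\|\boldsymbol x\|.\tag{2}$$

The noise may depend on the scene, the filter and the instants. Our decoder is the program of Plan and Vershynin [16], with complex coefficients and a tolerance for noise.

**Definition** (Convex decoder). Let $\lambda(\boldsymbol u)=\frac1m\sum_ib_iw_{\boldsymbol u}(\omega_i)$. The estimate is $\hat{\boldsymbol x}=\hat{\boldsymbol u}/\|\hat{\boldsymbol u}\|$, where $\hat{\boldsymbol u}$ is any solution of

$$\min_{\boldsymbol u\in\mathbb C^N}\|\boldsymbol u\|_1\quad\text{s.t.}\quad\lambda(\boldsymbol u)=1,\qquad b_iw_{\boldsymbol u}(\omega_i)\ge-4\sigma\ \text{ for all }i.\tag{3}$$

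This second-order cone program uses neither the sparsity nor the amplitude of the scene.

**Theorem 2** (Uniform recovery). *There are absolute constants $C_0,C$ such that, for $L=\lceil C_0\log N\rceil$, a Gaussian filter belongs with probability at least $1-1/N$ to a set $\mathcal E$ of filters with the following property.*

*Fix $1\le s\le N$, $0\le\sigma\le1/32$ and a multiple $m$ of $L$ with $m\ge Cs\log(mN)$. With probability at least $1-1/(mN)$ over the random sampling, for every nonzero $s$-sparse $\boldsymbol x$ and every noise obeying (2), program (3) is feasible and*

$$\Big\|\hat{\boldsymbol x}-\frac{\boldsymbol x}{\|\boldsymbol x\|}\Big\|\le C\Big(\frac{s\log(mN)}m+\sigma\Big).$$

*Proof.* See App. D. □

The first term is optimal up to the logarithm, by the counting argument of [3]. For $m\ge2s$, any $m$ fixed hyperplanes through the origin cut the unit sphere of $\mathbb C^s$ into at most $(Cm/s)^{2s-1}$ cells, whereas accuracy $\epsilon$ requires $(c/\epsilon)^{2s-1}$ cells.

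The rest of this section gives the two results behind Theorem 2.

**Stability of the zero crossings.** The number of tones in Theorem 2 does not grow with the accuracy. The reason is that the continuous-time signs separate scenes at every scale.

**Theorem 3** (Dimension-free stability). *For every filter in $\mathcal E$ and all $\boldsymbol x,\boldsymbol y\in\mathbb S$,*

$$d(\boldsymbol x,\boldsymbol y)\ge c\,\|\boldsymbol x-\boldsymbol y\|.\tag{4}$$

*Proof.* See App. C, which also proves the two corollaries below. □

By Theorems 1 and 3, the least number of tones for which some filter satisfies (4), with a fixed small $c>0$, is $\Theta(\log N)$.

**Corollary 1** (General scene models and flipped bits). *Take a filter in $\mathcal E$, $\epsilon\in(0,1)$ and $\mathcal K\subset\mathbb S$. Suppose that $\mathcal K$ is covered by $\mathcal N$ balls of radius $\epsilon/(500\sqrt{LN})$ centred in $\mathbb S$, and that $m\ge C\epsilon^{-1}\log(2\mathcal N)$. With probability at least $1-e^{-cm\epsilon}$ over the random sampling,*

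$$d_m(\boldsymbol x,\boldsymbol y)\ge c\|\boldsymbol x-\boldsymbol y\|\quad\text{for all }\boldsymbol x,\boldsymbol y\in\mathcal K\text{ with }\|\boldsymbol x-\boldsymbol y\|\ge\epsilon.$$

*In particular, if at most $\kappa m$ of the noiseless bits of $\boldsymbol x\in\mathcal K$ are flipped, minimizing the Hamming distance over $\mathcal K$ gives an error of at most $\max(\epsilon,C\kappa)$.*

For example, consider $s$ targets at arbitrary positions $p_k\in[0,N-1]$, with the beat signal limited to its first $N$ harmonics before the mixer. The profile is $\sum_k\alpha_k\boldsymbol a(p_k)$, where $a_j(p)=\int_0^1\mathsf e((p-j)t)\,dt$. By Bessel's inequality, $\boldsymbol a$ has norm at most one and is $2\pi$-Lipschitz. Discretizing $\boldsymbol\alpha$ and the positions shows that the unit profiles with $\|\boldsymbol\alpha\|_1\le\Lambda$ have $\log\mathcal N\le Cs\log(N\Lambda/\epsilon)$. These off-grid profiles are thus determined to within $Cs\log(mN\Lambda)/m$. We do not claim an efficient decoder for them.

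**Corollary 2** (Regular clock, arbitrary scenes). *Take a filter in $\mathcal E$ and sample each tone at $m/L$ equispaced instants, without noise. For every $\boldsymbol x\in\mathbb S$, any $\boldsymbol y\in\mathbb S$ with $b_iw_{\boldsymbol y}(\omega_i)\ge0$ for all $i$ satisfies*

$$\|\boldsymbol x-\boldsymbol y\|\le C\,\frac{N\log^2N}{m}.$$

**Gaussian behaviour of the filter.** For $\delta\in(0,1)$, call a filter *$\delta$-regular* if

$$\frac1L\sum_l|H_{lj}|^2\le4\quad\text{for all }j,\tag{R1}$$

$$\Big|\int e^{\mathrm iw_{\boldsymbol x}}d\mu-e^{-\|\boldsymbol x\|^2/2}\Big|\le\delta\quad\text{whenever }\|\boldsymbol x\|\le1/\delta.\tag{R2}$$

Condition (R2) says that, for every scene, the values seen by the comparator over time are approximately Gaussian.

**Theorem 4** (Uniform Gaussian law). *For every $\delta\in(0,1)$ there is $C_\delta$ such that, if $L\ge C_\delta\log N$, a Gaussian filter is $\delta$-regular with probability at least $1-e^{-L/C_\delta}$.*

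*Proof.* See App. B. □

The set $\mathcal E$ consists of the $\delta_0$-regular filters, for the absolute constant $\delta_0$ of Lemma 1. We take $C_0\ge C_{\delta_0}$, and large enough for Lemma 2.

## VII. Conclusions & Discussion

One fixed filter gives a single-tone multiplicative dither a uniform guarantee at the Gaussian rate. The transmitter is unchanged, the comparator threshold stays at zero, and the received power need not be known. The ambiguities of [1] are removed by modifying the receiver, and they remain present without the filter.

The price is a calibrated filter with $O(N\log N)$ taps, an analog band wider by a factor $O(\log N)$, and a scene that stays static for $O(\log N)$ ramps. Our constants are not explicit, and we report no simulations or measurements. Theorem 1 concerns robust separation, so it does not exclude accurate noiseless recovery with fewer tones. Finding an explicit regular filter, and analysing the iterative decoder of [1] for this receiver, remain open.

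## Appendix A: Proof of Theorem 1

Set $\eta=\kappa/16$. Choose $k$ with $(2\sqrt2/\pi)^k\le\eta$, and put $\gamma=2^{-k/2}\eta$. An *annulus* is a set $\{z:\eta R\le|z|\le R/\eta\}$ with $R>0$. By scaling, every annulus is covered by $K=K(\kappa)$ discs of the form $\{|z-h|\le\gamma|h|\}$, $h\ne0$.

*Selecting range bins.* Start with $A=[N]$ and call every tone free. Suppose that, for some free tone $l$, an annulus contains $H_{lj}$ for at least $\eta|A|$ indices $j\in A$. Replace $A$ by a subset of size at least $\eta|A|/K$ on which

$$|H_{lj}-h_l|\le\gamma|h_l|$$

for some $h_l\ne0$, and call $l$ frozen. Repeat while possible. At the end, $|A|\ge(\eta/K)^LN$. For each tone still free, every annulus contains fewer than $\eta|A|$ of the gains indexed by $A$.

*Finding a cube.* We use the argument of Szemerédi's cube lemma [21]. Put $A_0=A$, and suppose that $d_1,\dots,d_i$ and $A_i$ are chosen, with $|A_i|\ge2\cdot3^k$. At least $|A_i|^2/2$ ordered pairs in $A_i$ have a difference that is not a $\{0,\pm1\}$-combination of $d_1,\dots,d_i$. Some such difference $d_{i+1}$ therefore gives

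$$A_{i+1}:=A_i\cap(A_i-d_{i+1}),\qquad|A_{i+1}|\ge|A_i|^2/(4N).$$

For $c_\kappa$ small and $i\le k$, this yields

$$|A_i|\ge N\big(|A|/4N\big)^{2^k}\ge4^{-2^k}\sqrt N\ge2\cdot3^k,$$

where the last step uses $N\ge e^{1/c_\kappa}$. The construction thus runs for $k$ steps. For $j_0\in A_k$, the $2^k$ numbers $j_0+\sum_{i\in I}d_i$, $I\subset\{1,\dots,k\}$, are distinct and form a subset $Q$ of $A$.

*Two random scenes.* Let $\zeta_0,\dots,\zeta_k$ be independent uniform phases, and let $J$ be independent of them and uniform in $A\setminus Q$. Define $\boldsymbol z\in\mathbb S$, supported on $Q$, by

$$r_{\boldsymbol z}(t)=2^{-k/2}\mathsf e(j_0t)\prod_{i=1}^k\big(1+\zeta_i\mathsf e(d_it)\big).$$

Since $\mathbb E|1+\zeta_i|=4/\pi$, we have $\mathbb E|r_{\boldsymbol z}(t)|\le\eta$ for every $t$. Set

$$\boldsymbol x=\zeta_0(2\boldsymbol e_J+\boldsymbol z)/\sqrt5,\qquad\boldsymbol y=\zeta_0(\boldsymbol e_J+2\boldsymbol z)/\sqrt5.$$

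These unit vectors are $(2^k+1)$-sparse and at distance $\sqrt{2/5}>1/2$.

Fix $(l,t,\xi)$ and put $a=W_{\boldsymbol e_J}(l,t)$, $b=W_{\boldsymbol z}(l,t)$. If $ab=0$, the two bits agree. Otherwise let $q=\min(|a/b|,|b/a|)$. When $q\le1/4$, the angle between $2a+b$ and $a+2b$ is at most $\arcsin(q/2)+\arcsin(2q)$, and the probability over $\zeta_0$ that the bits differ is this angle divided by $\pi$. That probability is therefore at most $4q$, for every value of $q$.

If $l$ is frozen, then $|a|\ge|h_l|/2$ and $|b|\le|h_l|(|r_{\boldsymbol z}(t)|+\gamma\|\boldsymbol z\|_1)$, with $\gamma\|\boldsymbol z\|_1=\eta$. The bits differ with probability at most $16\eta$.

If $l$ is free, condition on $\boldsymbol z$ with $b\ne0$. The gain $H_{lJ}$ lies in the annulus with $R=|b|$ with probability at most $2\eta$, and otherwise $a=0$ or $q<\eta$. The bits differ with probability at most $6\eta$.

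Integrating against $\nu$ gives an expected disagreement of at most $\kappa$. Some realization has the required property. □

## Appendix B: Proof of Theorem 4

Here and in the later appendices we use two consequences of (R1):

$$\|W_{\boldsymbol x}\|_{L^2(\mu)}\le2\|\boldsymbol x\|,\qquad\sup_\Omega|W_{\boldsymbol x}|\le2\sqrt{LN}\,\|\boldsymbol x\|.\tag{5}$$

In this appendix only, $C$ may depend on $\delta$. It does not depend on the small parameter $\gamma>0$, which is fixed at the end. We assume $\gamma^2L\ge C\log N$.

A direct union bound fails, because there are exponentially many scenes and a sparse one involves few random variables. We instead reveal the columns of $(H_{lj})$ in decreasing order of target strength. Sorting coordinates into blocks is a standard device, used for example in [17].

*Step 1: Discretization.* By the chi-square Chernoff bound, (R1) fails with probability at most $N(2/e)^L$. Let $R=1+1/\delta$, and let $\mathcal G$ be the set of points of $\frac{\delta}{8N}(\mathbb Z+\mathrm i\mathbb Z)^N$ of norm at most $R$. Every vector in (R2) is within $\delta/8$ of $\mathcal G$. Under (R1), the difference in (R2) is 3-Lipschitz in $\boldsymbol x$. It suffices to bound it by $\delta/2$ on $\mathcal G$.

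Sort the coordinates of $\boldsymbol x\in\mathcal G$ by decreasing modulus. For $0\le k\le M=\lfloor\log_2N\rfloor$, let $B_k$ contain the indices of ranks $2^k,\dots,\min(2^{k+1}-1,N)$, and let $\boldsymbol v_k$ be the restriction of $\boldsymbol x$ to $B_k$. Put

$$\beta_k=2^{k/2}\|\boldsymbol v_k\|_\infty\ge\|\boldsymbol v_k\|,\qquad n_k=2^kL.$$

Since $\beta_k^2\le2\|\boldsymbol v_{k-1}\|^2$ for $k\ge1$, we have $\sum_k\beta_k^2\le3R^2$. As $\boldsymbol x$ ranges over $\mathcal G$, the *history* $(B_i,\boldsymbol v_i)_{i\le k}$ takes at most $(CN^3)^{2^{k+1}}\le e^{\gamma^2n_k}$ values.

*Step 2: Summation by parts.* Define functions on $\Omega$ by

$$E_k=\exp\sum_{i<k}\big(\mathrm iw_{\boldsymbol v_i}+\tfrac12\|\boldsymbol v_i\|^2\big),\qquad D_k=E_{k+1}-E_k.$$

Then $|E_k|\le C$ and $|D_k|\le C(|w_{\boldsymbol v_k}|+\beta_k)$. Under (R1), $\|D_k\|_{L^2}\le C\beta_k$.

Write $\boldsymbol v_{>k}=\sum_{i>k}\boldsymbol v_i$. Using $E_k=1+\sum_{i<k}D_i$ and $\int w_{\boldsymbol x}\,d\mu=0$, we get

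$$e^{\|\boldsymbol x\|^2/2}\int e^{\mathrm iw_{\boldsymbol x}}d\mu-1=\sum_{k\le M}X_k+\mathrm i\sum_{k<M}Y_k,\tag{6}$$

where

$$X_k=\int(D_k-\mathrm iE_kw_{\boldsymbol v_k})\,d\mu,\qquad Y_k=\int D_k\,w_{\boldsymbol v_{>k}}\,d\mu.$$

*Step 3: The terms $X_k$.* Fix a history up to level $k$. We may assume $\beta_k>0$, since otherwise $X_k=0$. Condition on the columns indexed by $B_0,\dots,B_{k-1}$, which fixes $E_k$. At each point of $\Omega$, $w_{\boldsymbol v_k}$ is centred normal with variance $\|\boldsymbol v_k\|^2$. Hence $X_k$ is a centred smooth function of the block $\boldsymbol H_k$ of columns indexed by $B_k$.

Its derivative in a direction $\boldsymbol H'$ is $\mathrm i\int D_kw'_{\boldsymbol v_k}d\mu$, where $w'$ is built from $\boldsymbol H'$ as in (1). Parseval's identity gives

$$\|w'_{\boldsymbol v_k}\|_{L^2}^2\le\beta_k^2\|\boldsymbol H'\|_F^2/n_k,$$

and likewise for $w_{\boldsymbol v_k}$ with $\boldsymbol H_k$. If $F$ is any of $\pm\Re X_k/\beta_k^2$ and $\pm\Im X_k/\beta_k^2$, it follows that

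$$\|\nabla F\|^2\le\frac C{n_k}\Big(1+\frac{\|\boldsymbol H_k\|_F^2}{n_k}\Big).$$

The Maurey–Pisier inequality [18] states that $\mathbb Ee^{G}\le\mathbb E\exp(\frac{\pi^2}8\|\nabla G\|^2)$ for a centred smooth function $G$ of a standard Gaussian vector. The variable $\|\boldsymbol H_k\|_F^2$ is chi-square with at most $2n_k$ degrees of freedom, so $\mathbb Ee^{a\|\boldsymbol H_k\|_F^2}\le e^{4an_k}$ for $0\le a\le1/4$. Taking $G=\gamma n_kF$ with $\gamma$ small gives $\mathbb Ee^{\gamma n_kF}\le e^{C\gamma^2n_k}$. By Markov's inequality,

$$|X_k|\le C\gamma\beta_k^2\tag{7}$$

except with probability $4e^{-2\gamma^2n_k}$.

*Step 4: The terms $Y_k$.* Fix a history up to level $k$ and condition on the columns in $S=B_0\cup\dots\cup B_k$, which fixes $D_k$. Let $G$ be its real or imaginary part. For $\boldsymbol v$ supported outside $S$,

$$\int Gw_{\boldsymbol v}\,d\mu=\Re\sum_{j\notin S}v_j\zeta_j,\qquad\zeta_j=\frac1L\sum_lH_{lj}\int_0^1G(l,t)\,\mathsf e\big((\Delta_l+j)t\big)dt.$$

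We can write $\zeta_j=\vartheta_jg_j$, where $\vartheta_j\ge0$ and the $g_j$ have independent standard normal real and imaginary parts. Bessel's inequality gives

$$\sum_j\vartheta_j^2\le\vartheta^2:=\|D_k\|_{L^2}^2/L.$$

Let $p=\lceil\gamma^2n_k\rceil$, and let $J$ index the $p$ largest $\vartheta_j$, or all of them if there are fewer. The remaining ones are at most $\vartheta/\sqrt p$. By Gaussian concentration of Lipschitz functions, except with probability $2e^{-2p}$,

$$\|(g_j)_{j\in J}\|\le4\sqrt p,\qquad\|(\zeta_j)_{j\notin S\cup J}\|\le4\vartheta.$$

On this event, simultaneously for all $\boldsymbol v$ supported outside $S$,

$$\Big|\sum_jv_j\zeta_j\Big|\le4\vartheta\big(\sqrt p\,\|\boldsymbol v\|_\infty+\|\boldsymbol v\|\big).$$

For $\boldsymbol v=\boldsymbol v_{>k}$ we have $\sqrt p\,\|\boldsymbol v\|_\infty\le\gamma\sqrt L\,\beta_{k+1}$. Thus, outside an event of probability $4e^{-2\gamma^2n_k}$, condition (R1) implies

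$$|Y_k|\le C\beta_k\big(\gamma\beta_{k+1}+L^{-1/2}\big)\tag{8}$$

for every $\boldsymbol x\in\mathcal G$ with this history.

*Step 5: Conclusion.* Over all levels and histories, the exceptional events have total probability at most $\sum_k8e^{-\gamma^2n_k}\le16e^{-\gamma^2L}$. By Cauchy–Schwarz, $\sum_k\beta_k\beta_{k+1}\le C$ and $\sum_k\beta_k\le C\sqrt{M+1}\le C\gamma\sqrt L$. Hence (7) and (8) bound the modulus of (6) by $C\gamma$ on $\mathcal G$. Choose $\gamma$ with $C\gamma\le\delta/2$, and then $C_\delta$ large enough. □

## Appendix C: Proof of Theorem 3 and of its Corollaries

**Lemma 1** (Transversality). *There are absolute constants $\delta_0\in(0,1/100]$ and $p_0\in(0,1]$ such that, for every $\delta_0$-regular filter and all $\boldsymbol x\perp\boldsymbol v$ in $\mathbb S$, the set*

$$\Gamma=\big\{1<|W_{\boldsymbol x}|<2,\ \ |W_{\boldsymbol v}|<3,\ \ |\Im(\overline{W_{\boldsymbol x}}W_{\boldsymbol v})|>|W_{\boldsymbol x}|\big\}$$

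*has $\mu(\Gamma)\ge p_0$.*

*Proof.* Otherwise there is a sequence of examples, with arbitrary $N$ and $L$, along which $\delta\to0$ and $\mu(\Gamma)\to0$. Write $\langle\boldsymbol v,\boldsymbol x\rangle=\mathrm i\varrho$ and pass to a subsequence along which $\varrho$ converges in $[-1,1]$. We denote the limit by $\varrho$ as well.

For $a,b\in\mathbb C$, we have $\Re(aW_{\boldsymbol x}+bW_{\boldsymbol v})=w_{a\boldsymbol x+b\boldsymbol v}$. By (R2) and Lévy's continuity theorem, the law of $(W_{\boldsymbol x},W_{\boldsymbol v})$ under $\mu$ converges to that of

$$\big(g,\ \mathrm i\varrho g+\sqrt{1-\varrho^2}\,g'\big),$$

where $g,g'$ have independent standard normal real and imaginary parts.

The conditions defining $\Gamma$ describe a nonempty open subset of $\mathbb C^2$. If $|\varrho|<1$, the limit law has a positive density and gives this set positive mass. If $|\varrho|=1$, its mass is $\mathbb P(1<|g|<2)>0$. The portmanteau theorem contradicts $\mu(\Gamma)\to0$. □

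The next lemma passes from this statement at unit scale to all small scales. For $\boldsymbol x\in\mathbb S$ and $\tau>0$, define

$$A(\boldsymbol x,\tau)=\big\{(l,t):\ \tau\le w_{\boldsymbol x}(l,t)\le2\tau,\ \ |\partial_tw_{\boldsymbol x}(l,t)|\ge\Delta_l\big\}.$$

**Lemma 2** (Behaviour near zero crossings). *For each $l$, the section of $A(\boldsymbol x,\tau)$ has length at most $4\tau$. If the filter is $\delta_0$-regular and $L$ exceeds an absolute constant, then for all $\boldsymbol x\perp\boldsymbol v$ in $\mathbb S$ and $0<\tau\le1/60$,*

$$\mu\big(A(\boldsymbol x,\tau)\cap\{w_{\boldsymbol v}\le-3/4\}\big)\ge c_0\tau,\qquad c_0=p_0/(36\pi).$$

*Proof.* The function $w_{\boldsymbol x}(l,\cdot)$ is a trigonometric polynomial with zero mean and degree less than $2\Delta_l$. It takes each nonzero value at most $4\Delta_l$ times. The integral of $|\partial_tw_{\boldsymbol x}|$ over the section is thus at most $4\Delta_l\tau$, which proves the first claim.

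Write $W_{\boldsymbol x}=\mathsf e(\Delta_lt)f_{\boldsymbol x}$. The envelope $f_{\boldsymbol x}$ has degree less than $N$, so (R1) gives $\|f_{\boldsymbol x}'\|_{L^2(\mu)}\le CN$ and $\|f_{\boldsymbol x}''\|_{L^2(\mu)}\le CN^2$. The same holds for $f_{\boldsymbol v}$.

Divide each $\{l\}\times[0,1)$ into $\lfloor\Delta_l/2\rfloor$ equal cells $I$, whose length lies in $[2/\Delta_l,3/\Delta_l]$. For either envelope $f$,

$$\sup_I|f'|^2\le\frac2{|I|}\int_I|f'|^2+2|I|\int_I|f''|^2,$$

and therefore $\sum_I\mu(I)\sup_I|f'|^2\le CN^2$. Call a cell *calm* if $|f'_{\boldsymbol x}|$ and $|f'_{\boldsymbol v}|$ are at most $\Delta_l/300$ on it. Since $\Delta_l\ge LN$, the other cells have total measure at most $C/L^2\le p_0/2$. By Lemma 1, the calm cells that meet $\Gamma$ have total measure at least $p_0/2$.

Take such a cell and a point $t_0$ of $\Gamma$ in it. Put

$$a=f_{\boldsymbol x}(t_0),\qquad b_1+\mathrm ib_2=f_{\boldsymbol v}(t_0)\,\bar a/|a|,\qquad\theta=2\pi\Delta_lt+\arg a.$$

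Then $1<|a|<2$, $|b_1|<3$ and $|b_2|>1$. Both envelopes vary by at most $0.01$ on the cell, so throughout it

$$\big|w_{\boldsymbol x}-|a|\cos\theta\big|\le0.01,\qquad\big|w_{\boldsymbol v}-b_1\cos\theta+b_2\sin\theta\big|\le0.01,$$

$$\Big|\frac{\partial_tw_{\boldsymbol x}}{2\pi\Delta_l}+|a|\sin\theta\Big|\le0.02.$$

The angle $\theta$ makes at least two turns in the cell. The cell therefore contains a full arc $|\theta-\theta_*|\le1/20$ with $\cos\theta_*=0$ and $b_2\sin\theta_*>1$. On this arc,

$$w_{\boldsymbol v}\le0.15-\cos(1/20)+0.01<-3/4,\qquad\Delta_l\le|\partial_tw_{\boldsymbol x}|\le6\pi\Delta_l.$$

The values of $w_{\boldsymbol x}$ on the arc cover $[0,1/30]$, since $\sin(1/20)-0.01>1/30$. The part of the arc where $\tau\le w_{\boldsymbol x}\le2\tau$ thus has length at least $\tau/(6\pi\Delta_l)\ge\tau|I|/(18\pi)$. Summing over the cells proves the claim. □

*Proof of Theorem 3.* For $\boldsymbol x\ne\boldsymbol y$, write $\boldsymbol y=\boldsymbol x\cos\phi+\boldsymbol v\sin\phi$ with $0<\phi\le\pi$, $\boldsymbol v\in\mathbb S$ and $\boldsymbol v\perp\boldsymbol x$. Apply Lemma 2 with $\tau=\|\boldsymbol x-\boldsymbol y\|/120$, and consider a point of the set in that lemma.

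If $\phi\le\pi/2$, then $\sin\phi\ge\|\boldsymbol x-\boldsymbol y\|/\sqrt2$, so $w_{\boldsymbol y}\le2\tau-\frac34\sin\phi\le-\tau$. If $\phi>\pi/2$, then $w_{\boldsymbol y}\le-\tau|\cos\phi|-\frac34\sin\phi\le-\tau$. Hence

$$\mu\{w_{\boldsymbol x}\ge\tau,\ w_{\boldsymbol y}\le-\tau\}\ge c_0\tau,\qquad\tau=\|\boldsymbol x-\boldsymbol y\|/120,\tag{9}$$

which implies (4). □

Under random sampling, $m\mu_m(U)$ is a sum of independent Bernoulli variables with total mean $m\mu(U)$, for any fixed $U\subset\Omega$. Chernoff's method with parameter $\pm1$ shows that each of the inequalities

$$\mu_m(U)\ge\tfrac12\mu(U)-z,\qquad\mu_m(U)\le2\mu(U)+z\tag{10}$$

fails with probability at most $e^{-mz}$.

*Proof of Corollary 1.* Apply (10), with $z=c_0\epsilon/960$, to the set in (9) for each pair of centres at distance at least $\epsilon/2$. Except with probability $\mathcal N^2e^{-mz}$, each such set has empirical measure at least $c_0\tau/4$.

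Let $\boldsymbol x,\boldsymbol y\in\mathcal K$ be at distance at least $\epsilon$. Their centres are at distance at least $\|\boldsymbol x-\boldsymbol y\|/2$, so the corresponding $\tau$ is at least $\epsilon/240$. By (5), replacing a scene by its centre changes $w$ by at most $\epsilon/250$. Every sample in the set (9) of the centres therefore separates $\boldsymbol x$ from $\boldsymbol y$. The last statement follows because a Hamming minimizer $\hat{\boldsymbol x}$ satisfies $d_m(\boldsymbol x,\hat{\boldsymbol x})\le2\kappa$. □

*Proof of Corollary 2.* The set $U=\{w_{\boldsymbol x}>0>w_{\boldsymbol y}\}$ contains no sample. Each of its sections consists of at most $8LN$ open arcs, because their endpoints are zeros of two nonzero trigonometric polynomials of degree less than $2LN$. Each arc has length at most $L/m$. Thus $\mu(U)\le8L^2N/m$, and (9) gives the claim. □

## Appendix D: Proof of Theorem 2

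Theorem 4 gives $\mathbb P(\mathcal E)\ge1-1/N$. Fix a filter in $\mathcal E$.

**Lemma 3** (Normalization). *If $m\ge Cs\log N$, then with probability at least $1-e^{-cm/s}$, for all $\boldsymbol u\in\mathbb C^N$,*

$$\Big|\int|w_{\boldsymbol u}|\,d\mu_m-\int|w_{\boldsymbol u}|\,d\mu\Big|\le\frac{\|\boldsymbol u\|_1}{32\sqrt s}.$$

*Proof.* Let $Z$ be the supremum of the left-hand side over $\|\boldsymbol u\|_1\le1$, and put $a_{ij}=W_{\boldsymbol e_j}(\omega_i)$. Each tone has $m/L$ samples, so (R1) gives $\sum_i|a_{ij}|^2\le4m$.

Let $\varepsilon_i$ be independent random signs. For $p\ge\max(2,\log N)$, symmetrization, the contraction principle [20, Lemma 6.3 and Thm. 4.12] and Khintchine's inequality give

$$(\mathbb EZ^p)^{1/p}\le\frac4m\Big(\mathbb E\max_j\Big|\sum_i\varepsilon_ia_{ij}\Big|^p\Big)^{1/p}\le CN^{1/p}\sqrt{p/m}\le C\sqrt{p/m}.$$

Apply Markov's inequality with $p=cm/s$. □

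**Lemma 4** (A sample that detects the error). *Let $0<\tau\le1/60$ and $m\tau\ge C_1s\log(mN)$, with $C_1$ a large absolute constant. With probability at least $1-e^{-cm\tau}$, the following holds for every $s$-sparse $\boldsymbol x\in\mathbb S$ and every $\boldsymbol v\in\mathbb S$ with $\boldsymbol v\perp\boldsymbol x$ and $\|\boldsymbol v\|_1\le45\sqrt s$. Some sample satisfies*

$$\tau/2\le w_{\boldsymbol x}(\omega_i)\le3\tau,\qquad w_{\boldsymbol v}(\omega_i)\le-1/4.$$

*Proof.* We use Maurey's empirical method as in the margin bounds of [19], restricted to the thin sets of Lemma 2.

*A finite family of events.* Put $\eta=c_0/100$ and $\rho=\tau/(100\sqrt{LN})$. Let $\mathcal X\subset\mathbb S$ be a $\rho$-net of the unit $s$-sparse vectors with $|\mathcal X|\le N^s(3/\rho)^{2s}$. Since $L\le m$ and $\tau\ge1/m$, we have $\log|\mathcal X|\le Cs\log(mN)$.

An *atom* is either $\boldsymbol0$ or a vector $90\sqrt s\,\zeta\boldsymbol e_j$ with $\zeta^4=1$. Let $\mathcal V$ be the set of averages of $k=\lceil C_2s\rceil$ atoms, with $C_2$ fixed below. Then $|\mathcal V|\le(4N+1)^k$.

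For $\boldsymbol x'\in\mathcal X$ and $T\subset[L]$, let $A_T$ be the part of $A(\boldsymbol x',\tau)$ with $l\in T$. Lemma 2 gives $\mu(A_T)\le4\tau$. By (10), we have for all $\boldsymbol x'$, all $T$ and all $\boldsymbol V\in\mathcal V$,

$$\mu_m(A_T)\le9\tau,\qquad\mu_m\big(A_T\cap\{w_{\boldsymbol V}\le-\tfrac12\}\big)\ge\tfrac12\mu\big(A_T\cap\{w_{\boldsymbol V}\le-\tfrac12\}\big)-\eta\tau,\tag{11}$$

except with probability $2^{L+1}|\mathcal X||\mathcal V|e^{-\eta m\tau}$. This is at most $e^{-\eta m\tau/2}$ when $C_1$ is large in terms of $C_0$, $C_2$ and $c_0$. Assume (11) from now on.

*Approximating the scene.* Given $\boldsymbol x$ and $\boldsymbol v$, choose $\boldsymbol x'\in\mathcal X$ within $\rho$ of $\boldsymbol x$. Projecting $\boldsymbol v$ and normalizing gives a unit $\boldsymbol v'\perp\boldsymbol x'$ within $2\rho$ of $\boldsymbol v$. By (5), $|w_{\boldsymbol x}-w_{\boldsymbol x'}|\le\tau/50$ and $|w_{\boldsymbol v}-w_{\boldsymbol v'}|\le1/20$ everywhere. Lemma 2 then gives

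$$\mu\big(A(\boldsymbol x',\tau)\cap\{w_{\boldsymbol v}\le-0.7\}\big)\ge c_0\tau.$$

*Approximating the direction.* Since $\|\Re\boldsymbol v\|_1+\|\Im\boldsymbol v\|_1\le90\sqrt s$, there is a random atom with mean $\boldsymbol v$. Let $\pi_j$ be the probability that it is a nonzero multiple of $\boldsymbol e_j$, and set $q_l=\sum_j\pi_j|H_{lj}|^2$.

By (R1), the average of $q_l$ is at most 4. The set $T=\{l:q_l\le64/c_0\}$ therefore omits at most a fraction $c_0/16$ of the tones. Each section of $A(\boldsymbol x',\tau)$ has length at most $4\tau$, so

$$\mu\big(A_T\cap\{w_{\boldsymbol v}\le-0.7\}\big)\ge\tfrac34c_0\tau.$$

Let $\boldsymbol V$ be the average of $k$ independent copies of the random atom. At each point with $l\in T$, the variable $w_{\boldsymbol V}$ has mean $w_{\boldsymbol v}$ and variance at most $90^2\cdot64\,s/(c_0k)$. For $C_2$ large, Chebyshev's inequality gives

$$\mathbb P_{\boldsymbol V}\big(|w_{\boldsymbol V}-w_{\boldsymbol v}|>0.2\big)\le\eta$$

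at each such point. Averaging (11) over $\boldsymbol V$ yields

$$\mu_m\big(A_T\cap\{w_{\boldsymbol v}\le-0.3\}\big)+9\eta\tau\ \ge\ \tfrac38(1-\eta)c_0\tau-\eta\tau.$$

Since $\eta=c_0/100$, the first term is positive. Any sample in that set has the required properties. □

*Proof of Theorem 2.* Set

$$\tau=\max\big(C_1s\log(mN)/m,\ 3\sigma\big).$$

Assume the event of Lemma 3 and, if $\tau\le1/360$, that of Lemma 4. With large enough constants, their failure probabilities sum to at most $1/(mN)$. By scaling, we may assume $\|\boldsymbol x\|=1$.

*Feasibility.* From $|w|\ge1-\cos w$ and (R2),

$$\int|w_{\boldsymbol x}|\,d\mu\ge1-e^{-1/2}-\delta_0\ge3/8.$$

A bit can be wrong only where $|w_{\boldsymbol x}|\le\sigma$. Hence $b_iw_{\boldsymbol x}(\omega_i)$ is at least $-\sigma$, and also at least $|w_{\boldsymbol x}(\omega_i)|-2\sigma$. Lemma 3 gives $\lambda(\boldsymbol x)\ge\frac38-\frac1{32}-2\sigma\ge\frac14$. Together with (5), it also gives

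$$|\lambda(\boldsymbol u)|\le2\|\boldsymbol u\|+\frac{\|\boldsymbol u\|_1}{32\sqrt s}\quad\text{for all }\boldsymbol u.\tag{12}$$

Thus $\boldsymbol x^*=\boldsymbol x/\lambda(\boldsymbol x)$ is feasible for (3), and $1/3\le\|\boldsymbol x^*\|\le4$. If $\tau>1/360$, the error bound is trivial because the error is at most 2. We assume $\tau\le1/360$.

*The error has a transverse component.* Let $\boldsymbol h=\hat{\boldsymbol u}-\boldsymbol x^*$. Since $\|\hat{\boldsymbol u}\|_1\le\|\boldsymbol x^*\|_1$, at least half of $\|\boldsymbol h\|_1$ lies on the support of $\boldsymbol x$. Hence $\|\boldsymbol h\|_1\le2\sqrt s\|\boldsymbol h\|$.

Write $\boldsymbol h=\alpha\boldsymbol x+\boldsymbol z$ with $\alpha\in\mathbb R$ and $\boldsymbol z\perp\boldsymbol x$. Then $\|\boldsymbol z\|_1\le3\sqrt s\|\boldsymbol h\|$. From $\lambda(\boldsymbol h)=0$ and (12),

$$|\alpha|/4\le|\lambda(\boldsymbol z)|\le2\|\boldsymbol z\|+\tfrac3{32}\|\boldsymbol h\|.$$

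It follows that $\|\boldsymbol h\|\le9\|\boldsymbol z\|+\frac38\|\boldsymbol h\|$, so $\|\boldsymbol h\|\le15\|\boldsymbol z\|$. If $\boldsymbol z=\boldsymbol0$, the recovery is exact. Otherwise $\boldsymbol v=\boldsymbol z/\|\boldsymbol z\|$ satisfies $\|\boldsymbol v\|_1\le45\sqrt s$.

*One bit bounds that component.* Take the sample given by Lemma 4 for $\boldsymbol x$ and $\boldsymbol v$. Since $\tau/2>\sigma$, its bit is $+1$. The corresponding constraint in (3), applied to $\hat{\boldsymbol u}=(\|\boldsymbol x^*\|+\alpha)\boldsymbol x+\boldsymbol z$, gives

$$-4\sigma\le w_{\hat{\boldsymbol u}}(\omega_i)\le3\tau\big(4+15\|\boldsymbol z\|\big)-\tfrac14\|\boldsymbol z\|\le12\tau-\tfrac18\|\boldsymbol z\|.$$

Therefore $\|\boldsymbol z\|\le112\tau$, and

$$\|\hat{\boldsymbol x}-\boldsymbol x\|\le\frac{2\|\boldsymbol h\|}{\|\boldsymbol x^*\|}\le90\|\boldsymbol z\|\le C\tau.\qquad\square$$

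## References

[1] T. Feuillen, L. Vandendorpe, and L. Jacques, "A novel multiplicative phase dithering scheme for 1-bit compressive radar," *IEEE J. Sel. Topics Signal Process.*, 2025. DOI: 10.1109/JSTSP.2025.3606387.

[2] C. Xu and L. Jacques, "Quantized compressive sensing with RIP matrices: The benefit of dithering," *Inf. Inference*, vol. 9, no. 3, 2020.

[3] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013.

[4] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *J. ACM*, 2024.

[5] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120, 2026.

[6] J. Chen and M. K. Ng, "Uniform exact reconstruction of sparse signals and low-rank matrices from phase-only measurements," arXiv:2209.12824, 2022.

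[7] S. Dirksen, H. C. Jung, and H. Rauhut, "One-bit compressed sensing with partial Gaussian circulant matrices," arXiv:1710.03287, 2017.

[8] S. Dirksen and S. Mendelson, "Robust one-bit compressed sensing with partial circulant matrices," arXiv:1812.06719, 2018.

[9] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Fast metric embedding into the Hamming cube," arXiv:2204.04109, 2022.

[10] J. A. Tropp, M. B. Wakin, M. F. Duarte, D. Baron, and R. G. Baraniuk, "Random filters for compressive sampling and reconstruction," in *Proc. ICASSP*, 2006.

[11] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," arXiv:1310.3240, 2013.

[12] D. Gross, F. Krahmer, and R. Kueng, "Improved recovery guarantees for phase retrieval from coded diffraction patterns," arXiv:1402.6286, 2014.

[13] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: Optimal sampling rate," arXiv:2608.02450, 2026.

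[14] B. F. Logan, "Information in the zero crossings of bandpass signals," *Bell Syst. Tech. J.*, vol. 56, no. 4, 1977.

[15] P. T. Boufounos and R. G. Baraniuk, "Reconstructing sparse signals from their zero crossings," in *Proc. ICASSP*, 2008.

[16] Y. Plan and R. Vershynin, "One-bit compressed sensing by linear programming," *Comm. Pure Appl. Math.*, vol. 66, no. 8, 2013.

[17] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, no. 3, 2011.

[18] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, Springer, 1986.

[19] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, no. 5, 1998.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

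[21] E. Szemerédi, "On sets of integers containing no four elements in arithmetic progression," *Acta Math. Acad. Sci. Hungar.*, vol. 20, 1969.
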